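# SUBTRACTION-FREE DOUBLING FOR MATRIX POLYNOMIAL EQUATIONS IN MARKOV CHAINS: AN ACCURATE ALGORITHM AND QUADRATIC LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subtraction-free doubling algorithm is given for M/G/1 type matrix equations of degree $n$ with $m\times m$ coefficients. A step costs $O(m^3n^2)$ operations, against $O(m^3n^3)$ for accurate doubling on the associated quadratic equation. The algorithm also handles bounded jumps in both directions, and it converges quadratically if the phase process is irreducible and the drift is nonzero. Barring underflow, it computes the exit probabilities from both ends of a strip of $N$ levels to entrywise relative error $\epsilon$ with $O(\log(mnN/\epsilon))$ bits of precision, whatever the data. Three lower bounds complement it. Every algorithm that works by summing and concatenating paths needs $\Omega(m^3n^2)$ multiplications on an explicit chain. For $m\ge 20n^6$, so does every monotone circuit whose output lies, up to a factor 2 and for all nonnegative data, between the solution and its truncation to $4n^2$ levels. Under the $(\min,+)$-convolution conjecture, no algorithm of any kind approximates overflow probabilities within a factor 2 in time $n^{2-\delta}$, $\delta>0$.

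**Key words.** polynomial matrix equations, Markov chains, doubling algorithms, entrywise accuracy, monotone complexity.

**AMS subject classifications.** 15A24, 60J22, 65G50, 68Q17.

## 1. Introduction

We study the cost of computing, without cancellation, the minimal nonnegative solution of

$$G=\sum_{i=0}^n A_iG^i, \tag{1.1}$$

where $n\ge2$ and the $A_i$ are nonnegative $m\times m$ matrices with stochastic sum. The entries of $G$ are first passage probabilities of an M/G/1 type Markov chain [14]. They may be very small, as may the probability that a buffer overflows during a busy period. Such quantities call for error bounds that are relative to each entry.

Doubling methods for (1.1) have developed in two directions. The first exploits the Toeplitz structure through fast Fourier transforms. It includes cyclic reduction on power series [3], its version for banded matrices [4], and the Bernoulli-like algorithm of He, Meini, Rhee and Sohraby [8]. The last of these uses displacement rank to perform a step in $O(m^3n+m^2n\log n)$ arithmetic operations (ops). Both the displacement representation and the transforms rely on cancellation, and they offer no guarantee for small entries.

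The second direction avoids subtraction, following Grassmann, Taksar and Heyman [7], whose elimination method was proved entrywise accurate by O'Cinneide [16]. Accurate versions of logarithmic reduction [13] and of related doubling methods are known for quadratic and Riccati equations [18, 15, 5]; see [9] for recent software. To apply them to (1.1), one passes to a quadratic equation of size $m(n-1)$ and pays $O(m^3n^3)$ ops per step. Cyclic reduction on power series can also be run without transforms, but the series must be truncated at a length that depends on the data.

This raises the question of how much of the saving obtained in [8] is available without cancellation. We show that one factor $n$ is available and that, in the models described below, the other is not.

Our algorithm rests on the following observation. Let $S$ be a finite union of intervals of levels. If we know how the chain leaves $S$ from the endpoints of these intervals, then a small elimination gives the same information for $S\cup(S+1)$. For one interval this is a probabilistic form of the Schur–Bareiss recursion [1], and it gains a single level. We apply it to two copies of an interval, separated by a gap that is just too wide to be jumped. After $n-1$ applications the gap has closed and the length has more than doubled. The cost is $O(m^3n^2)$ ops. The argument does not need the chain to be skip-free.

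The rounding error analysis needs a separate idea, since each rounded quantity is reused at many positions. We follow a superharmonic function through the computation, bending it slightly after each round of errors. The resulting entrywise bound is independent of the transition probabilities and, up to a logarithm, linear in the number of levels (Theorem 3.2).

We then prove three lower bounds.

1. A *path-summing* algorithm is one whose intermediate quantities are obtained by adding, concatenating and repeating paths of the chain. This is the setting of path expressions [17], and it contains the classical probabilistic methods as well as ours. For all $m,n\ge2$, such an algorithm needs $\Omega(m^3n^2)$ multiplications to reach error $1/2$ on an explicit chain with negative drift (Theorem 4.2). Our algorithm matches this up to a logarithm.
2. The same bound holds for monotone arithmetic circuits, the model of Jerrum and Snir [10] extended by geometric series. Here we require $m\ge20n^6$ and a two-sided estimate of the output that is valid for all nonnegative data (Theorem 5.1).
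3. For overflow probabilities, which our algorithm also delivers, the exponent 2 is optimal among all relatively accurate algorithms, unless the $(\min,+)$-convolution conjecture fails (Theorem 5.2).

The first two bounds concern restricted classes of algorithms. They do not exclude a method that subtracts, is nearly linear in $n$, and is nevertheless entrywise accurate for $G$ alone. We do not treat the shifting technique of [8], and we report no numerical experiments.

Section 2 presents the algorithm and Section 3 analyzes its rounding errors. Section 4 proves the lower bound for path-summing algorithms, and Section 5 proves the other two.

## 2. The basic algorithm

Let $d\ge1$ and let $B_{-d},\dots,B_d$ be nonnegative $m\times m$ matrices with stochastic sum $B$. We consider the Markov chain on $\mathbb Z\times\{1,\dots,m\}$ that moves from $(x,p)$ to $(x+i,q)$ with probability $(B_i)_{pq}$. The two coordinates are the *level* and the *phase*. Equation (1.1) corresponds to $d=n-1$, $B_i=A_{i+1}$ for $i\ge-1$, and $B_i=0$ for $i<-1$.

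Throughout Sections 2 and 3 we assume:

**(H)** From every state, the chain leaves every finite set of levels almost surely.

Let $\boldsymbol e$ be the vector of ones. If $B$ is irreducible with stationary vector $\boldsymbol\pi$, the *drift* is $\boldsymbol\pi^{\rm T}\sum_i iB_i\boldsymbol e$. A nonzero drift implies (H), by the law of large numbers.

For a finite set $S$ of levels, let $\tau_S$ be the first time at which the level is outside $S$. For a state $s$ with level in $S$, let $E_S(s,\cdot)$ be the law of the state at time $\tau_S$ when the chain starts from $s$. Put

$$\operatorname{bot}S=\{x\in S:x-1\notin S\},\qquad \operatorname{top}S=\{x\in S:x+1\notin S\}.$$

The *boundary data* of $S$ are the rows $E_S(s,\cdot)$ for which the level of $s$ is in $\operatorname{bot}S\cup\operatorname{top}S$. Translating them gives the boundary data of any translate of $S$.

Let $G$ collect the probabilities of first entrance into the levels $\le0$, starting from level 1. In the M/G/1 case its only nonzero block is the minimal solution of (1.1), and we identify the two. Let $G_N$ be the contribution to $G$ of the paths that never exceed level $N$. The boundary data of $[1,N]$ contain $G_N$. By summation they also give the *overflow probabilities*, that is, the probabilities of exceeding $N$ before falling below 1.

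Our only arithmetic tool is the elimination of [7], in Gauss–Jordan form. Let $Z$ be a finite set of states. For each $s\in Z$, let $\rho_s$ be a probability row with $\rho_s(s)=0$. A *round with pivot* $t\in Z$ replaces every $\rho_s$, $s\ne t$, by $\rho'/\sum_y\rho'(y)$, where

$$\rho'(s)=\rho'(t)=0,\qquad \rho'(y)=\rho_s(y)+\rho_s(t)\rho_t(y)\quad(y\ne s,t). \tag{2.1}$$

A *sweep* consists of one round for each $t\in Z$.

**LEMMA 2.1.** *Suppose that the states of $Z$ have their levels in $S$. Suppose that each $\rho_s$ is the law of the chain started at $s$ and stopped at a stopping time between $1$ and $\tau_S$, and that it is supported on $Z\setminus\{s\}$ and on the states outside $S$. Then no denominator vanishes during a sweep, and at its end $\rho_s=E_S(s,\cdot)$ for all $s\in Z$.*

*Proof.* The new row at $s$ is the law produced by the following rule. Run the chain according to the stopping time of $\rho_s$. If it stops at $t$, continue according to that of $\rho_t$. If it is then back at $s$, start again.

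Each leg takes at least one step, and none goes beyond $\tau_S$, which is finite by (H). Hence the rule terminates almost surely. The denominator is the probability of not starting again, so it is positive. The new row again satisfies the hypotheses.

After the round with pivot $t$, no row has mass at $t$, and later rounds preserve this. At the end all rows are supported outside $S$, so all the stopping times equal $\tau_S$. □

We call $S^+=S\cup(S+1)$ the *thickening* of $S$.

**LEMMA 2.2.** *Let $Z$ be the set of states with level in $\operatorname{bot}S\cup(\operatorname{top}S+1)$. Define*

$$\rho_s=\begin{cases}E_S(s,\cdot)&\text{if the level of $s$ is in }\operatorname{bot}S,\\ E_{S+1}(s,\cdot)&\text{if the level of $s$ is in }\operatorname{top}S+1.\end{cases}\tag{2.2}$$

*These rows are boundary data of $S$ or translates of them, and a sweep on them yields the boundary data of $S^+$. If $S$ consists of at most two intervals, the sweep has at most $4m$ rounds and costs $O(m^3d)$ ops.*

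*Proof.* We have

$$S^+\setminus S=\operatorname{top}S+1,\qquad S^+\setminus(S+1)=\operatorname{bot}S,$$

and these two sets are disjoint. A row of the first kind is therefore supported on the levels $\operatorname{top}S+1$ and outside $S^+$. A row of the second kind is supported on the levels $\operatorname{bot}S$ and outside $S^+$. Thus Lemma 2.1 applies to $S^+$. It provides all the required rows, because $\operatorname{bot}S^+\subseteq\operatorname{bot}S$ and $\operatorname{top}S^+\subseteq\operatorname{top}S+1$.

For at most two intervals, $|Z|\le4m$. The rows are supported on $Z$ and on at most $4d$ further levels, so they have at most $8md$ entries. This gives the cost. □

We can now state the algorithm.

**ALGORITHM 2.3.**

INPUT: The matrices $B_{-d},\dots,B_d$ and an integer $N\ge1$. The diagonal of $B_0$ is not used.

OUTPUT: The boundary data of $[1,N]$.

COMPUTATION:

1. If $N\le2d+1$:
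   - For each state $s$ of level 1, take its row of transition probabilities, delete the entry at $s$, and divide by the sum of the remaining entries.
   - Perform a sweep, obtaining the boundary data of $\{1\}$.
   - Thicken $N-1$ times by Lemma 2.2.
2. If $N\ge2d+2$:
   - Set $h=\lfloor N/2\rfloor-d$ and compute the boundary data of $[1,h]$ recursively.
   - Take these rows, together with their translates by $h+d$, as the boundary data of $S=[1,h]\cup[h+d+1,\,2h+d]$.
   - Thicken $d$ times if $N$ is even, and $d+1$ times if $N$ is odd.

From now on we write $k=1+\max\{0,\log_2(N/d)\}$.

**THEOREM 2.4.** *Under (H), Algorithm 2.3 does not break down and returns the boundary data of $[1,N]$. It stores $O(m^2d)$ probabilities and performs $O(m^3d^2k)$ additions, multiplications and divisions on them. It never subtracts them.*

*Proof.* Step 1 is correct by Lemmas 2.1 and 2.2. In step 2 the two intervals of $S$ are separated by $d$ levels, so no jump leads from one to the other. Leaving $S$ is thus the same as leaving the starting interval, which justifies the boundary data assigned to $S$. After $d$ thickenings the intervals are $[1,h+d]$ and $[h+d+1,2h+2d]$, whose union is $[1,2\lfloor N/2\rfloor]$.

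Each recursive call at least halves $N$, so step 2 is executed at most $k-1$ times. There are at most $2dk$ thickenings in all, and Lemma 2.2 gives the cost. □

If $N$ is not known in advance, one starts from $h=1$ and repeats the doubling step $h\mapsto2h+2d$, at $O(m^3d^2)$ ops per step. The row sums of $G-G_h$ are at most the overflow probabilities, which gives a stopping test for recurrent chains. The convergence is quadratic, by the following standard estimate.

**THEOREM 2.5.** *Let $B$ be irreducible with nonzero drift. Then there are $\xi>0$, $\xi\ne1$, and a positive vector $\boldsymbol v$ such that $\sum_i\xi^iB_i\boldsymbol v\le\boldsymbol v$. For any such pair, put $\sigma=\min\{\xi,\xi^{-1}\}$ and $\kappa=\max_pv_p/\min_pv_p$. Then every entry of $G-G_N$ lies in $[0,\kappa\sigma^N]$.*

*Proof.* The Perron root of $\sum_iz^iB_i$ equals 1 at $z=1$, and its derivative there is the drift. It is thus smaller than 1 at some $\xi$ near 1, and we may take the Perron vector as $\boldsymbol v$.

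The function $(x,p)\mapsto\xi^xv_p$ is a nonnegative supermartingale along the chain. A path counted in $G-G_N$ first climbs from level 1 above $N$, and then falls to a level $\le0$. By the maximal inequality, the climb has probability at most $\kappa\sigma^N$ if $\xi>1$. The same bound holds for the fall if $\xi<1$. □

**REMARK 2.6** (Relation with the Bernoulli-like algorithm). By [8, Remark 2.2], the algorithm of that paper is cyclic reduction on a block tridiagonal matrix $I-P$. The chain with matrix $P$ carries out a jump of length $j$ as $j$ unit steps. The matrix $T^{(j)}$ of [8] is the Schur complement, onto the first level, of the section with $2^j$ levels. Consequently the $j$-th approximation of [8] is $G_{2^j}$. Algorithm 2.3 with $N=2^j$ computes the same matrix.

## 3. Rounding errors

We use the standard floating point model with unit roundoff $u\le1/2$, and we assume that underflow does not occur. The data may be rounded on input. Row sums are computed by pairwise summation. Since nothing is subtracted, computed and exact rows have the same zero entries, so no denominator vanishes.

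Let $\rho$ be a nonnegative row attached to a state $s$. A function $g$ on the states is *superharmonic for $\rho$* if

$$\sum_y\rho(y)\bigl(g(y)-g(s)\bigr)\le0,$$

and *subharmonic for $\rho$* if the opposite inequality holds. Neither property is affected by scaling $\rho$ or by changing $\rho(s)$.

**LEMMA 3.1.** *Let $g\ge0$ take at most $M$ distinct positive values, and let $\theta\ge1$. There is a function $g'$ with at most $M$ positive values and $g\le g'\le\theta^Mg$ that has the following property. Whenever $g$ is superharmonic for a row $\rho$ at any state, and $\alpha\rho\le\tilde\rho\le\alpha\theta\rho$ for some $\alpha>0$, the function $g'$ is superharmonic for $\tilde\rho$.*

*The same holds for subharmonic functions, with $\theta^{-M}g\le g'\le g$.*

*Proof.* Let $v_1<\dots<v_r$ be the positive values of $g$, and let $v_0=0$. Let $\varphi$ be the continuous function with $\varphi(0)=0$ and slope $\theta^{r-j}$ on $[v_{j-1},v_j]$. Set $g'=\varphi\circ g$. The bounds on $g'$ are immediate.

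Suppose that $\rho$ is attached to $s$ and that $g(s)=v_j$. Write $g(y)-g(s)=\Delta^+(y)-\Delta^-(y)$ for the decomposition into positive and negative parts. Since the slopes are nonincreasing,

$$g'(y)-g'(s)\le\theta^{r-j-1}\Delta^+(y)-\theta^{r-j}\Delta^-(y).$$

We use $\tilde\rho\le\alpha\theta\rho$ on the first term and $\tilde\rho\ge\alpha\rho$ on the second. This gives

$$\sum_y\tilde\rho(y)\bigl(g'(y)-g'(s)\bigr)\le\alpha\theta^{r-j}\sum_y\rho(y)\bigl(\Delta^+(y)-\Delta^-(y)\bigr)\le0.$$

In the subharmonic case, take the slopes $\theta^{j-r}$. Then $g'(y)-g'(s)\ge\theta^{j+1-r}\Delta^+(y)-\theta^{j-r}\Delta^-(y)$, and the two bounds on $\tilde\rho$ are used in the opposite order. □

The function $g'$ does not depend on $\rho$ or on $\tilde\rho$. One application of the lemma therefore absorbs errors in any number of rows and in all their translates.

**THEOREM 3.2.** *Assume (H). Let $E$ be any entry of the boundary data of $[1,N]$, and let $\widehat E$ be its value as computed by Algorithm 2.3. Then*

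$$e^{-\omega}E\le\widehat E\le e^{\omega}E,\qquad \omega=C\,m^2d\,k\,N\log(2md)\,u,$$

*where $C$ is an absolute constant.*

*Proof.* Put $b=\lceil\log_2(8md)\rceil$ and $\theta=(1-u)^{-2(b+4)}$. Write $|\rho|$ for the sum of a row. Each stored row $\hat\rho$ has been normalized in floating point, so $|\hat\rho|$ lies between $(1-u)^{b+1}$ and its reciprocal.

*One round.* Given stored rows $\hat\rho_s$ and $\hat\rho_t$, let $\rho'$ be the exact result of (2.1) on $\hat\rho_s$ and $\hat\rho_t/|\hat\rho_t|$. For every function $g$,

$$\sum_y\rho'(y)\bigl(g(y)-g(s)\bigr)=\sum_y\hat\rho_s(y)\bigl(g(y)-g(s)\bigr)+\frac{\hat\rho_s(t)}{|\hat\rho_t|}\sum_y\hat\rho_t(y)\bigl(g(y)-g(t)\bigr). \tag{3.1}$$

Hence a function that is superharmonic for both operands is superharmonic for $\rho'$.

Apart from a common normalizing factor, an entry of the newly stored row $\hat\rho$ differs from that of $\rho'$ only through the factor $|\hat\rho_t|$ and the rounding of one product, one sum and one division. Therefore

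$$\alpha\rho'\le\hat\rho\le\alpha\theta\rho'\quad\text{for some }\alpha>0. \tag{3.2}$$

We count the initial rounding and normalization as one more round. It also satisfies (3.2), with $\rho'$ the exact transition row without its diagonal entry. The number of rounds is then $T\le1+m+8mdk\le10mdk$.

*Translates.* Tag each computed row with the set under construction at that moment. The tag is $\{1\}$ at the start, and $S^+$ during the thickening of $S$. Call a translate of a row *admissible* if the correspondingly translated tag is contained in $[1,N]$.

The operands of a row are either rows with the same tag, or translates of earlier rows whose translated tags are subsets of its tag. So the operands of an admissible translate are admissible.

*Induction.* Let $E=E_{[1,N]}(s_0,y_0)$. Define $f(s)=E_{[1,N]}(s,y_0)$ inside the strip, and let $f$ be the indicator of $y_0$ outside it. This function has at most $M=mN+1$ positive values. It is both superharmonic and subharmonic for the exact transition row at every state of the strip.

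By (3.1), (3.2) and one application of Lemma 3.1 per round, we obtain functions $g_j$, $1\le j\le T$, with at most $M$ positive values and with $f\le g_j\le\theta^{Mj}f$. The function $g_j$ is superharmonic for all admissible translates of all rows computed in the first $j$ rounds. Rows from earlier rounds are covered by taking $\tilde\rho=\rho$ in the lemma.

Let $\hat\rho$ be the final row at $s_0$. Since $g_T(y_0)\ge1$,

$$\widehat E\le\sum_y\hat\rho(y)g_T(y)\le|\hat\rho|\,g_T(s_0)\le\theta^{MT+1}E.$$

The same induction produces a subharmonic function $g$ with $\theta^{-MT}f\le g\le f$. Since $\hat\rho$ is supported outside the strip,

$$\widehat E=\sum_y\hat\rho(y)f(y)\ge\sum_y\hat\rho(y)g(y)\ge|\hat\rho|\,g(s_0)\ge\theta^{-MT-1}E.$$

Finally, $MT+1\le21m^2dkN$ and $\log\theta\le4(b+4)u$. □

**COROLLARY 3.3.** *Under the assumptions of Theorem 2.5, let $\gamma\in(0,1]$ be a lower bound for the positive entries of $G$, and let $0<\epsilon<1$. Set*

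$$N=\left\lceil\frac{\log(2\kappa/(\epsilon\gamma))}{\log(1/\sigma)}\right\rceil.$$

*Barring underflow, Algorithm 2.3 with $O(\log(2mdN/\epsilon))$ bits of precision returns $\widehat G$ such that $|\widehat G-G|\le\epsilon G$ entrywise, in $O(m^3d^2k)$ ops.*

*Proof.* Theorem 2.5 and $0\le G_N\le G$ give $G-G_N\le\epsilon G/2$. With the stated precision, Theorem 3.2 gives $|\widehat G-G_N|\le\epsilon G_N/2$. □

**REMARK 3.4** (Algorithm for $R$). The dual equation $R=\sum_iR^iA_i$ reduces to (1.1) in the usual way [2, 8]. Suppose that $\sum_iA_i$ is irreducible, and let $D$ be the diagonal matrix formed from its stationary vector. If $\widetilde G$ is the minimal solution for the coefficients $D^{-1}A_i^{\rm T}D$, then $R=D^{-1}\widetilde G^{\rm T}D$. Since $D$ can be computed as in [7], the reduction needs no subtraction.

## 4. A lower bound for path-summing algorithms

We return to (1.1), with $d=n-1$.

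An *edge* is a triple $(p,i,q)$, where $p,q$ are phases and $-1\le i\le d$. Its *displacement* is $i$ and its weight is $(A_{i+1})_{pq}$. A *path* is a finite, possibly empty, sequence of edges, each starting in the phase where the previous one ends. Displacements add and weights multiply. The *type* of a path consists of its initial phase, final phase and displacement.

A *first passage path* has displacement $-1$, while all its proper prefixes have nonnegative displacement. The entry $G_{pq}$ is the total weight of the first passage paths from $p$ to $q$.

A *path-summing computation* is a finite list of formal series of paths with nonnegative coefficients. Within each series, all paths have the same initial phase and the same final phase. Each item is an edge or an empty path, or is obtained from earlier items as

$$\alpha x+\beta y\quad(\alpha,\beta\ge0),\qquad xy,\qquad\text{or}\qquad x^*=1+x+x^2+\cdots,$$

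where the product is concatenation. The output $Y_{pq}$ must consist of first passage paths from $p$ to $q$, with coefficients at most 1. Numerical values are obtained by replacing paths by their weights, so that $x^*$ has the value $1/(1-x)$.

We count only the products $xy$. Paths carry no absolute level, so an item can be reused at any level free of charge. The list may depend on the numerical data in any way. This allows for pivoting, stopping tests and the dropping of small terms.

Conventional matrix products are of this form, as is the inversion of $I-X$ by elimination. The model thus includes the classical fixed point iterations started from zero, logarithmic reduction, and unshifted cyclic reduction with conventional products.

It also includes Algorithm 2.3. The initial normalization is multiplication by $((B_0)_{pp})^*$, and the normalization after (2.1) is multiplication by $(\rho_s(t)\rho_t(s))^*$. The stopping rules of Lemma 2.1 decompose each path in exactly one way.

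We first prove a combinatorial estimate. Let $\mathcal U$ and $\mathcal D$ be disjoint sets of at least $\mu$ phases each. A *random burst of length $L$* is built from the following independent uniform variables:

$$p_0,\dots,p_{L-1}\in\mathcal U,\qquad x_1,\dots,x_L\in\{1,\dots,d\},\qquad q(0),q(1),\ldots\in\mathcal D.$$

Put $h_t=1+x_1+\dots+x_t$. The burst is the first passage path with vertices

$$(h_0,p_0),\dots,(h_{L-1},p_{L-1}),\ (h_L,q(h_L)),\ (h_L-1,q(h_L-1)),\dots,(0,q(0)),$$

numbered from 0. It climbs for $L$ steps and then descends.

A *signature* is a tuple $(p,r,q,w,w')$. It describes the concatenation of a path of type $(p,r,w)$ with a path of type $(r,q,w')$. A list of signatures *parses* a path if the edges of the path admit a binary bracketing in which each internal node is labelled by the index of a signature describing it, and the labels decrease strictly from the root towards the leaves.

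**LEMMA 4.1.** *Let $c=10^{-7}$ and $L\ge\max\{d,4\}$. Consider a list of $Q\le c\mu^3d^2$ signatures, and assume one of the following:*

*(a) $L\ge\mu$;*

*(b) each phase in $\mathcal D$ is the final phase $q$ of at most $c\mu^2d^2$ members of the list.*

*Then the list parses a random burst of length $L$ with probability at most $1/10$.*

*Proof.* In a bracketing, each vertex $t$ with $1\le t\le L-1$ is the splitting point of exactly one node. This node extends from a vertex $a(t)<t$ to a vertex $b(t)>t$. Call $t$ *local* if $b(t)<L$, and *spanning* otherwise. We show that neither kind is likely to be numerous.

*Local vertices.* Let $U(w)$ be the probability that some partial sum of independent uniform variables on $\{1,\dots,d\}$ equals $w$. We have $U(0)=1$ and $U(w)=d^{-1}\sum_{i=1}^dU(w-i)$ for $w\ge1$. Thus $U(w)=d^{-1}(1+1/d)^{w-1}$ for $1\le w\le d$, and by induction $U(w)\le3/d$ for all $w\ge1$.

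Fix $t$ and a signature $(p,r,q,w,w')$. If it describes a node that makes $t$ local, there are $a<t<b<L$ with

$$h_t-h_a=w,\qquad h_b-h_t=w',\qquad(p_a,p_t,p_b)=(p,r,q).$$

The first two conditions involve disjoint sets of jumps, and they determine $a$ and $b$. The event therefore has probability at most $9/(\mu^3d^2)$.

The expected number of $t$ for which this event occurs for some signature is at most $9cL$. By Markov's inequality, outside an event of probability at most $36c$, every parse has fewer than $L/4$ local vertices. It then has more than $L/2$ spanning vertices.

*Spanning vertices.* The node of a spanning vertex contains the last climbing edge in its right part. These nodes are therefore nested. More precisely, if $t<t'$ are spanning, then the node of $t'$ lies in the right part of the node of $t$. In particular $a(t')\ge t$, $b(t')\le b(t)$, and the node of $t'$ has the smaller label.

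Put $\nu=\lfloor L/4\rfloor$. From more than $L/2$ spanning vertices, select every second one. We obtain $t_1,\dots,t_\nu$ such that, with $a_j=a(t_j)$,

$$0\le a_1<t_1<a_2<t_2<\dots<a_\nu<t_\nu\le L-1. \tag{4.1}$$

Let $w_j,w_j'$ be the displacements in the signature at $t_j$, and let $q_j$ be its final phase. The node ends on the descending part, at level $z_j=h_{t_j}+w_j'$. Thus $q(z_j)=q_j$ and $z_1\le\dots\le z_\nu$. Put

$$J=\{1\}\cup\{j\ge2:z_j>z_{j-1}\}.$$

Now fix the positions (4.1), the set $J$ and the $\nu$ labels. The burst must satisfy the following conditions.

- The $2\nu$ phases $p_{a_j},p_{t_j}$ have prescribed values.
- Each sum $h_{t_j}-h_{a_j}$ equals $w_j$.
- For $j\notin J$, the sum $h_{a_j}-h_{t_{j-1}}$ equals $w'_{j-1}-w'_j-w_j$.
- The levels $z_j$, $j\in J$, are distinct, and the phases $q(z_j)$ have prescribed values.

The sums involve disjoint nonempty sets of jumps, and each takes a given value with probability at most $1/d$. Conditionally on the jumps, each prescribed phase has probability at most $1/\mu$, independently of the others. So all the conditions hold with probability at most

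$$(\mu^3d)^{-|J|}\,(\mu^2d^2)^{-(\nu-|J|)}. \tag{4.2}$$

We sum (4.2) over the labels. In case (a) there are at most $Q^\nu/\nu!$ decreasing sequences of labels. Both $Q/(\mu^3d)$ and $Q/(\mu^2d^2)$ are at most $cL$. The sum is therefore at most $(cL)^\nu/\nu!\le c^\nu e^L$.

In case (b), first choose the labels indexed by $J$, in at most $Q^{|J|}/|J|!$ ways. For $j\notin J$ we need $q_j=q_{j-1}\in\mathcal D$, which leaves at most $c\mu^2d^2$ choices for each remaining label. The sum is at most

$$\frac{(cL)^{|J|}}{|J|!}\,c^{\nu-|J|}\le c^\nu e^L.$$

There are at most $2^L$ choices of (4.1) and at most $2^\nu$ choices of $J$. Since $L\le7\nu$, a parse exists with probability at most

$$36c+\bigl(2(2e)^7c\bigr)^\nu<1/10.\qquad\square$$

The hard instance is a queue fed by an on/off source. Let $m,n\ge2$ and $\mu=\lfloor m/2\rfloor$. Split the phases into a set $\mathcal U$ of size $\mu$ and its complement $\mathcal D$. Put $\ell=10(m+n)$ and $\eta=1/(10\ell n)$, and define

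$$\begin{aligned}
(A_i)_{pq}&=\begin{cases}(1-1/\ell)/(d|\mathcal U|),&q\in\mathcal U,\\ 1/(\ell d|\mathcal D|),&q\in\mathcal D,\end{cases}&&\text{for }p\in\mathcal U,\ 2\le i\le n,\\[1mm]
(A_0)_{pq}&=\begin{cases}\eta/|\mathcal U|,&q\in\mathcal U,\\ (1-\eta)/|\mathcal D|,&q\in\mathcal D,\end{cases}&&\text{for }p\in\mathcal D.
\end{aligned}\tag{4.3}$$

All other entries are zero. The sum of the $A_i$ is a positive stochastic matrix.

**THEOREM 4.2.** *The chain (4.3) has negative drift. On this chain, every path-summing computation with $\|G-Y\|_\infty\le1/2$ contains more than $c\lfloor m/2\rfloor^3(n-1)^2$ products. For $0<\epsilon<1$, Algorithm 2.3 attains $\|G-G_N\|_\infty\le\epsilon$ on it in $O(m^3n^2\log(mn/\epsilon))$ ops.*

*Proof.* Consider the function equal to the level in the phases of $\mathcal D$, and to the level plus $\ell n$ in those of $\mathcal U$. Its expected increment is $-9/10$ in $\mathcal D$ and $-n/2$ in $\mathcal U$. Hence the drift is negative, and the expected passage time from level 1 to level 0 is at most $(1+\ell n)/0.9\le2\ell n$. A passage that exceeds level $N$ takes more than $N$ steps. So $\|G-G_N\|_\infty\le2\ell n/N$, and the upper bound follows from Theorem 2.4.

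Now consider a computation with at most $c\mu^3d^2$ products. Every path in an output has a derivation tree. It is obtained by choosing one operand at each linear combination, both operands at each product, and finitely many copies of the operand at each star. Discard the items that occur in no derivation.

Suppose that an item $x$ occurs in a derivation. Replacing the piece it contributes by any other path of $x$ gives another path of the same output, whose displacement is again $-1$. Thus all paths of $x$ have the same type. In particular each product has a signature, and we list these signatures in the order of the computation.

An item $x^*$ contains an empty path, so all paths of its operand $x$ have displacement 0. In a burst, every nonempty subpath of displacement 0 contains the last climbing edge. Hence each star in the derivation of a burst has at most one nonempty factor. After deleting empty pieces and contracting unary nodes, the derivation becomes a parse. Consequently, a burst that is not parsed is absent from the outputs.

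Start the chain at level 1 with a uniform phase in $\mathcal U$. Let $L$ be geometric with mean $\ell$. The probability that the chain follows a given burst is $(1-\eta)^{h_L}$ times the probability that a random burst of length $L$ equals it. We have

$$\Pr(L<m+n)\le\frac1{10},\qquad \mathbb E\bigl[1-(1-\eta)^{h_L}\bigr]\le\eta\Bigl(1+\frac{\ell n}2\Bigr)\le\frac1{10}.$$

By Lemma 4.1(a), the chain follows an unparsed burst with probability at least $7/10$. All coefficients in $Y$ are at most 1, so the row sums of $G-Y$ over $p\in\mathcal U$ have average at least $7/10$. □

By Remark 2.6, the algorithm of [8] reaches the same error on (4.3) in $O((m^3n+m^2n\log n)\log(mn/\epsilon))$ exact ops. Up to logarithms, it therefore beats every path-summing method by a factor $n$.

## 5. Lower bounds in other models

### 5.1. Monotone circuits

A computation with nonnegative numbers need not be path-summing. It may multiply the weights of pieces that are not adjacent, as the Kronecker form of Newton's method [12] does. We now show that this does not help when $m$ is large.

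A *monotone circuit* starts from nonnegative constants and from the entries of the $A_i$, regarded as commuting variables. Its gates are $x+y$, $xy$ and $x^*$. Each gate computes a power series with nonnegative coefficients. We evaluate these series, as well as the path sums $G$ and $G_N$, on arbitrary nonnegative data, with values in $[0,\infty]$.

**THEOREM 5.1.** *Let $n\ge2$, $m\ge20n^6$ and $N=4n^2$. Suppose that the output $Y$ of a monotone circuit satisfies*

$$\tfrac12G_N\le Y\le2G$$

*entrywise for all nonnegative $A_0,\dots,A_n$. Then the circuit has more than $c\lfloor m/2\rfloor^3(n-1)^2$ product gates. There is such a circuit with $O(m^3n^2\log n)$ gates.*

*Proof.* Algorithm 2.3, written with stars as in Section 4, computes the series $G_N$. This proves the last claim. For the lower bound, put $\mu=\lfloor m/2\rfloor$ and suppose that there are $Q\le c\mu^3d^2$ product gates.

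*Types.* Let $\boldsymbol e_1,\dots,\boldsymbol e_m$ be the unit vectors. Assign to the edge $(p,i,q)$ the *boundary* $\boldsymbol e_q-\boldsymbol e_p$, and extend boundary and displacement additively to monomials.

Take positive data for which $G$ is finite, and multiply the weight of each edge $(p,i,q)$ by $\lambda^i\lambda_q/\lambda_p$, where $\lambda,\lambda_1,\dots,\lambda_m>0$. This multiplies $G_{pq}$ by $\lambda^{-1}\lambda_q/\lambda_p$. Since $Y\le2G$ for all these scalings, every monomial of $Y_{pq}$ has boundary $\boldsymbol e_q-\boldsymbol e_p$ and displacement $-1$.

Discard the gates that occur in no derivation. By the replacement argument of Theorem 4.2, all monomials of a remaining gate have the same boundary and the same displacement. For a star gate both are zero.

Consider the product gates whose operands have boundaries $\boldsymbol e_r-\boldsymbol e_p$ and $\boldsymbol e_q-\boldsymbol e_r$ with $p,r,q$ distinct. Each has a signature, and we list these in the order of the circuit.

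*Choice of a burst.* Let $\mathcal D$ consist of the $\mu$ phases that occur least often as final phases in the list, and let $\mathcal U$ be its complement. Each phase of $\mathcal D$ occurs at most $Q/\mu$ times, so Lemma 4.1(b) applies with $L=4d$. A burst of this length has at most $4n^2$ vertices and does not exceed level $N$. Consider three events for the random burst.

1. It is parsed. This has probability at most $1/10$.
2. Two of its vertices have the same phase. This has probability at most $16n^4/\mu\le3/5$.
3. Two subpaths with four distinct end vertices have the end phases and the displacements prescribed by the two operands of some product gate.

To bound the third event, condition on the jumps. Each level is visited at most twice, so at most $8n^2$ subpaths have a given displacement. The probability is therefore at most $Q(8n^2)^2/\mu^4\le64cn^6/\mu<1/10$.

Hence there is a burst $\Gamma$ for which none of the three events occurs. Let it lead from phase $p$ to phase $q$.

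*Contradiction.* Give weight 1 to the edges of $\Gamma$ and weight 0 to all others. Then $(G_N)_{pq}\ge1$, so $Y_{pq}$ has a monomial that involves only edges of $\Gamma$. Its boundary is $\boldsymbol e_q-\boldsymbol e_p$. Since the phases along $\Gamma$ are distinct, this monomial contains each edge exactly once.

In a derivation of this monomial, each node carries a set of edges of $\Gamma$. Star gates carry the empty set, because no nonempty subset has zero boundary. Suppose that some nonempty set is not a subpath, and take a lowest node where this happens. That node is the product of two nonadjacent subpaths, so event 3 occurs, which is excluded. Thus every nonempty set is a subpath, and the derivation yields a parse of $\Gamma$. This contradicts the absence of event 1. □

### 5.2. Arbitrary algorithms

The $(\min,+)$-convolution of two integer sequences of length $n$ is the sequence $\min_{i+j=l}(a_i+b_j)$. The $(\min,+)$-convolution conjecture states that, for entries of modulus at most $W$, it cannot be computed in time $n^{2-\delta}(\log W)^{O(1)}$ for any $\delta>0$.

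In the *unbounded knapsack problem* we are given integers $v_1,\dots,v_d\in[0,W]$. We must find

$$\mathrm{OPT}=\max\{v_{i_1}+\dots+v_{i_r}:\ r\ge1,\ i_1+\dots+i_r\le d\}.$$

It is proved in [6] (see also [11]) that an algorithm for this problem with running time $d^{2-\delta}(\log W)^{O(1)}$, for some $\delta>0$, would refute the conjecture.

**THEOREM 5.2.** *Consider scalar equations (1.1) with negative drift, in which $A_0,A_2,\dots,A_n$ are powers of 2 given by exponents of $b$ bits, and $A_1$ is the remaining mass. Suppose that the overflow probability for $N=n-1$ can be approximated within a factor 2, as a floating point number, in time $n^{2-\delta}b^{O(1)}$ for some $\delta>0$. Then the $(\min,+)$-convolution conjecture is false.*

*Proof.* Given a knapsack instance, put $\beta=(d+1)W+1$ and give item $i$ the cost $c_i=\beta i-v_i\ge i$. Since $v_1\ge0$, the optimum is attained with total size exactly $d$. A sequence of items with total size larger than $d$ costs at least $(d+1)(\beta-W)>\beta d$. Hence the least cost of a sequence with total size at least $d$ is

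$$c^*=\beta d-\mathrm{OPT}.$$

Set $n=d+1$, $K=5d+3$, $A_0=1/2$ and $A_{i+1}=2^{-Kc_i}$ for $1\le i\le d$. Since $\sum_{i\ge1}i2^{-Ki}<1/2$, the remaining mass is positive and the drift is negative. The exponents have $O(\log(dW))$ bits.

Let $P$ be the overflow probability for $N=d$. An optimal sequence of upward jumps causes overflow, so $P\ge2^{-Kc^*}$.

For an upper bound, ignore the steps that leave the level unchanged. A jump of length $i$ then has probability at most $2^{1-Kc_i}$. Cut an overflowing path at the first time when its upward jumps add up to at least $d$. The resulting prefix has at most $d$ upward jumps and at most $d-1$ downward steps, and its probability is at most $2^{d-Kc^*}$.

All upward jumps except the last form a composition of an integer smaller than $d$. There are thus at most $2^{d-1}d\le4^d$ sequences of upward jumps. Each can be interleaved with downward steps in at most $4^d$ ways. Therefore

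$$2^{-Kc^*}\le P\le2^{5d-Kc^*}.$$

If $\widehat P$ approximates $P$ within a factor 2, then $-\log_2\widehat P$ lies in $[Kc^*-5d-1,\ Kc^*+1]$. This interval has length smaller than $K$. So $\widehat P$ determines the integer $c^*$, and with it $\mathrm{OPT}$. □

By Theorems 2.4 and 3.2, Algorithm 2.3 solves the problem of Theorem 5.2 in $O(n^2)$ floating point operations, with $O(\log n)$ bits of precision and $O(b+\log n)$ bits of exponent. Under the conjecture, its exponent in the degree is therefore optimal for this task.
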